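\documentclass[11pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\Kk}{\mathcal{K}}
\renewcommand{\Re}{\mathop{\mathrm{Re}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Time restarting at a cost sublinear in the stiffness for\\
       Krylov subspace exponentials of sectorial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Time restarting computes $\exp(-tA)v$ by short Arnoldi cycles, each covering a
part of the interval $[0,t]$. The known bounds on the number of cycles are linear
in the stiffness $T=t\|A\|$. We prove that a different choice of the restart
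times makes this number sublinear, provided that the numerical range of $A$ lies
in a sector $|\arg z|\le\theta<\pi/2$ and the arithmetic is exact.
First, we let the residual--time restarting use the tolerance $q^{b(n)}/t$ in
its $n$th cycle, where $b(n)$ is the number of ones in the binary expansion
of~$n$. If $q\le T^{-p}$ with $p$ large enough and the restart length is at least
a sufficiently large multiple of $\ln(1/q)$, then an error at most $q\|v\|$ is
reached within $2T^{\beta_*+2/p}$ cycles. Here
$\beta_*=1/\log_2(1+\sqrt{1+\cos\theta})<1$, which is $0.786\dots$ for
Hermitian~$A$.
Second, for every fixed restart length $k\ge2$ and fixed accuracy, we give restart
times, depending on $\theta$ and $T$, for which $T^{\alpha_k}$ cycles suffice up to
logarithmic factors, with $\alpha_k<1$. The exponent
$\alpha_2=\pi/(2\pi-2\theta)$ equals that of the unrestarted Arnoldi method, and
no polynomial method has a smaller worst-case exponent.
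\end{abstract}

\end{frontmatter}

\section{Introduction}
The Arnoldi method is a standard way to compute $y(t)=\exp(-tA)v$ for a large
matrix $A$, for instance in the time integration of diffusion and
convection--diffusion problems; see the survey~\cite{survey}. Its cost is governed
by the stiffness $T=t\|A\|$. For a Hermitian positive semidefinite $A$ it needs
about $\sqrt T$ steps~\cite{DK89,HL97}. More generally, if the numerical range of
$A$ lies in a sector $|\arg z|\le\theta<\pi/2$, then, up to a logarithm,
$T^{\alpha_*}$ steps suffice~\cite{Knizh91,HL97,BR09}, where
\begin{equation}
\label{alpha*}
\alpha_*=\frac{\pi}{2\pi-2\theta}\in[\tfrac12,1).
\end{equation}
Each step adds a vector to the stored basis. For stiff problems the method is
therefore restarted after a limited number $k$ of steps.

There are two main ways to restart. One can correct the current approximation on
the whole time interval, as in~\cite{CM97,EE06,BGH13}. Alternatively, one can
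accept it on a shorter interval and start again from the value reached. We call
this \emph{time restarting}. It is used in EXPOKIT~\cite{EXPOKIT},
\texttt{phipm}~\cite{NW12} and KIOPS~\cite{KIOPS}, and it is analyzed
in~\cite{JAK}. In the residual--time (RT) restarting of Botchev and
Knizhnerman~\cite{ART}, each cycle is followed for as long as its residual stays
below a tolerance. These authors note that the convergence can be slow, and they
observe that the time steps settle at a nearly constant value.

All the estimates of the number of cycles that we know of have the form
$t/\Delta$, where $\Delta$ is a time which a single cycle is guaranteed to cover;
see, e.g., \cite[Section~5]{BKT}. For Hermitian $A$ this gives about $T/k^2$
cycles, up to a logarithm. For a given $k$, the sublinear cost $T^{\alpha_*}$ is
thus replaced by a linear one, as if the method had the stability restriction of
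an explicit scheme. The question addressed here is whether this loss is inherent
in time restarting.

We show that it is not. The Arnoldi cycles are left unchanged, nothing but the
current solution vector and a few scalars is carried over a restart, and only the
restart times are chosen differently. Both of our results hold in exact arithmetic
for every matrix, normal or not, with numerical range in the sector, and for every
unit vector~$v$.

The first result changes one line of the RT algorithm. In cycle $n$ the tolerance
$q/t$ is replaced by $q^{b(n)}/t$, where $b(n)$ is the number of ones in the binary
expansion of $n$. This rule involves neither $\theta$ nor $\|A\|$. We prove
(Theorem~\ref{t:tol} and Corollary~\ref{c:tol}) that the bound $t/\Delta$ is then
replaced by $2(t/\Delta)^\beta$, with a somewhat smaller $\Delta$ and with
\begin{equation}
\label{beta*}
\beta\le\beta_*+\frac{2\ln T}{\ln(1/q)},\qquad
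\beta_*=\frac1{\log_2\rho_*}<1,\qquad \rho_*=1+\sqrt{1+\cos\theta}.
\end{equation}
It suffices for this that $\ln(1/q)\ge C_0\ln T$ and $k\ge C_0\ln(1/q)$, where
$C_0$ depends on~$\theta$. For Hermitian $A$, an error $\eps$ can thus be reached
in $O(T^{0.787})$ cycles of length $O(\ln(T/\eps))$.

The second result (Theorem~\ref{t:fix}) covers every fixed restart length $k\ge2$.
Here the restart times are prescribed from $\theta$, $T$ and $\eps$, and the usual
residual stopping test is retained. The number of cycles is $T^{\alpha_k}$ up to a
power of $1/\eps$ and logarithmic factors, where $\alpha_k<1$ for all $k$, and
$$
\alpha_2=\alpha_*,\qquad \alpha_3=\max\{\tfrac23,\alpha_*\}.
$$
No polynomial method has a worst-case exponent below $\alpha_*$
(Proposition~\ref{p:low}). At a fixed accuracy, the best exponent of time
restarting is therefore exactly the exponent of the unrestarted method.

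The idea of paying for long unstable steps by short ones is well known for linear
schemes. Examples are Euler steps with Chebyshev parameters~\cite{Lebedev98},
telescopic projective methods~\cite{GK03} and dyadic damping~\cite{EJL03}. It is
also behind the acceleration of gradient descent by long steps~\cite{AP,GSW}. In
fact, for $\theta=0$ the comparison steps in the proof of Theorem~\ref{t:tol}
tend, as $q\to0$, to the silver stepsize schedule of Altschuler and
Parrilo~\cite{AP}. These results do not apply to Arnoldi cycles, whose polynomials
cannot be prescribed and depend nonlinearly on all the earlier errors. We also
note that methods which fix a polynomial from a spectral enclosure, such
as~\cite{MN01}, attain the rate $T^{\alpha_*}$ with little memory. Our subject is
the complexity of time restarting itself.

Section~\ref{s:tol} collects the basic facts on a single cycle and then treats the
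RT restarting with a variable tolerance. Section~\ref{s:fix} deals with a fixed
restart length. Section~\ref{s:fin} contains conclusions and open questions.

\section{Restarting procedure with a variable tolerance}
\label{s:tol}
\subsection{Preliminaries}
By $\|\cdot\|$ we denote the 2-norm, and by $W(A)$ the numerical range of a real or
complex square matrix $A$. If $\Lambda\ge\|A\|$, then replacing $(A,t)$ by
$(A/\Lambda,t\Lambda)$ only rescales the time in the procedures below. Hence we
assume throughout that
\begin{equation}
\label{ass}
\begin{gathered}
\|A\|\le1,\qquad
W(A)\subset S=\{re^{i\psi}:\ 0\le r\le1,\ |\psi|\le\theta\},\\
0\le\theta<\pi/2,\qquad \|v\|=1,\qquad t=T\ge2 .
\end{gathered}
\end{equation}
In this section $c$ and $C$ denote positive constants depending only on $\theta$.
By the theorem of Crouzeix and Palencia~\cite{CP17}, every function $f$ analytic
in a neighborhood of $S$ satisfies
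\begin{equation}
\label{CP}
\|f(A)\|\le(1+\sqrt2)\max_{z\in S}|f(z)|.
\end{equation}

A \emph{cycle} of length $k\ge2$ with starting vector $w$ consists of $k$ Arnoldi
steps. They give an orthonormal basis $V_k$ of
$\Kk_k(A,w)=\mathrm{span}\{w,\dots,A^{k-1}w\}$ and an upper Hessenberg matrix
$H_k=V_k^*AV_k$ with $AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T$. The approximation to
$\exp(-sA)w$ and its residual are
\begin{equation}
\label{yr}
\begin{aligned}
y_k(s)&=\|w\|\,V_k\exp(-sH_k)e_1,\\
r_k(s)&=-y_k'(s)-Ay_k(s)=-h_{k+1,k}\bigl(e_k^TV_k^*y_k(s)\bigr)v_{k+1}.
\end{aligned}
\end{equation}
If $w=0$ or the Arnoldi process breaks down, then $y_k$ is taken to be the exact
solution, which is then available, and $r_k=0$. Note that $h_{k+1,k}\le1$ and
$W(H_k)\subset S$, and that $\exp(-sA)$ and $\exp(-sH_k)$ are contractions for
$s\ge0$.

Time restarting uses a partition $0=t_0<t_1<\dots<t_N=t$ with steps
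$\delta_n=t_n-t_{n-1}$. Cycle $n$ starts with $w_{n-1}$, where $w_0=v$, and returns
$w_n=y_k(\delta_n)$. Its residual is denoted by $r^{(n)}$. Clearly $\|w_n\|\le1$.
Put $d_0=v$ and $d_n=w_n-\exp(-\delta_nA)w_{n-1}$. By variation of constants,
\begin{equation}
\label{loc}
w_n=\sum_{j=0}^n\exp(-(t_n-t_j)A)\,d_j,\qquad
\|d_j\|\le\int_0^{\delta_j}\|r^{(j)}(s)\|\,ds\quad(j\ge1).
\end{equation}
In particular, the error is bounded by the residual (cf.~\cite{BGH13}):
\begin{equation}
\label{err}
\|w_N-\exp(-tA)v\|\le\sum_{n=1}^N\int_0^{\delta_n}\|r^{(n)}(s)\|\,ds .
\end{equation}

\subsection{Estimates for the unrestarted method}
The two propositions of this subsection are of a classical type; compare
\cite{HL97,BR09}, \cite[Proposition~1]{ART} and Szeg\H{o}'s Markov inequality at a
corner~\cite{Szego}. We prove them in the form needed later.

Let $g$ be the Green function of the complement of $S$ with pole at infinity,
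extended by zero to $S$. The map $z\mapsto(-z)^{\alpha_*}$ takes
$\{|z|<1\}\setminus S$ onto the right half of the unit disk. There $g$ becomes a
positive harmonic function which vanishes on the diameter. By the reflection
principle, $g(z)$ is comparable to $\Re(-z)^{\alpha_*}$ for small $z\notin S$.
Since $\alpha_*<1$, this and compactness give
\begin{equation}
\label{green}
g(z)\le C|z|^{\alpha_*}\quad(|z|\le1),\qquad
|z|\le Cg(z)^{1/\alpha_*}\quad(\Re z\le0,\ g(z)\le1).
\end{equation}

\begin{proposition}
\label{p:up}
For $m\ge2$, $\Delta>0$ and $0<x\le1$, a cycle of length $m$ with starting vector
$w$ satisfies
$$
\int_0^\Delta\|r_m(s)\|\,ds\le
\frac{4\Delta}{x}\exp\bigl(C\Delta x^{1/\alpha_*}-(m-1)x\bigr)\|w\|.
$$
\end{proposition}

\begin{proof}
Let $e^{-sz}=\sum_jf_j(s)\Phi_j(z)$ be the Faber series on $S$. As $S$ is convex
and contains $W(H_m)$, we have $\|\Phi_j(H_m)\|\le2$ by~\cite[Theorem~1]{B05}.
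Also, $e_m^T\Phi_j(H_m)e_1=0$ for $j<m-1$. Hence
$\|r_m(s)\|\le2\|w\|\sum_{j\ge m-1}|f_j(s)|$. Cauchy's estimate on the level curve
$g=x$, together with~\eqref{green}, gives
$|f_j(s)|\le\exp(Csx^{1/\alpha_*}-jx)$. It remains to use
$1/(1-e^{-x})\le2/x$.
\end{proof}

With $\Delta=T$ and $x=T^{-\alpha_*}$ we see that
$O(T^{\alpha_*}\ln(T/\eps))$ unrestarted steps give an error $\eps$. The exponent
cannot be lowered.

\begin{proposition}
\label{p:low}
For every $T\ge2$ there are a diagonal matrix $A$ and a vector $v$
satisfying~\eqref{ass} such that $\|p(A)v-\exp(-TA)v\|>1/4$ for all polynomials $p$
of degree less than $cT^{\alpha_*}$.
\end{proposition}

\begin{proof}
Suppose that $p$ has degree $m$ and $|p(z)-e^{-Tz}|\le1/4$ on $S$. Then
$|p(0)-p(2/T)|>1/3$, so that $m\ge1$. By the Bernstein--Walsh inequality
$|p|\le\frac54e^{mg}$ and~\eqref{green}, we have $|p|\le C$ in the disk of radius
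$r=m^{-1/\alpha_*}$ about the origin. Either $2/T\ge r$, or the Schwarz lemma gives
$1/3\le4C/(Tr)$. In both cases $m\ge cT^{\alpha_*}$.

Now let $m$ be the largest integer below $cT^{\alpha_*}$. The best uniform
approximation $p_*$ of degree at most $m$ to $e^{-Tz}$ on $S$ has an error
$E>1/4$. By the characterization of best approximations~\cite{RS61}, there are
finitely many points $z_i\in S$ at which the error has modulus $E$, and weights
$\omega_i>0$ with sum one, such that $e^{-Tz}-p_*(z)$ is orthogonal to all
polynomials of degree at most $m$ in the corresponding discrete inner product.
Take $A=\mathrm{diag}(z_i)$ and $v=(\sqrt{\omega_i})$.
\end{proof}

Since $N$ cycles of length $k$ produce a vector $p(A)v$ with $\deg p\le N(k-1)$,
this lower bound applies to time restarting with any choice of the restart times.

\subsection{An estimate on the residual for a smooth starting vector}
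Proposition~\ref{p:up} treats all starting vectors alike, and so it can only give
a number of cycles linear in $T$. We need an estimate which improves when
$A^\gamma w$ is small for some $\gamma<k$. It is based on the usual quasi-optimality
argument for Galerkin methods.

\begin{lemma}
\label{l:smooth}
Let $\gamma\ge2$ and $m=k-\gamma-1\ge2$ be integers. Let $\Delta,\zeta>0$ be such
that the cycle of length $m$ satisfies
\begin{equation}
\label{base}
\int_0^\Delta\|r_m(s)\|\,ds\le\zeta
\quad\text{for every starting vector of norm one.}
\end{equation}
Then, for $\delta\ge\Delta$, the cycle of length $k$ with any starting vector $w$
satisfies
$$
\max_{0\le s\le\delta}\|r_k(s)\|\le
\frac{(\delta-\Delta)^\gamma}{\gamma!}\|A^\gamma\exp(-\Delta A)w\|
+2\zeta\frac{\delta^\gamma}{\gamma!}\|A^\gamma w\|.
$$
\end{lemma}

\begin{proof}
We may assume that the cycle of length $k$ has no breakdown. Let $\tilde y(s)$ be
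any continuously differentiable function with values in $\Kk_{k-1}(A,w)$ and
$\tilde y(0)=w$. Then $u=V_k^*(y_k-\tilde y)$ solves
$u'=-H_ku-V_k^*(\tilde y'+A\tilde y)$, $u(0)=0$. Since $e_k^TV_k^*\tilde y=0$,
relation~\eqref{yr} gives
\begin{equation}
\label{quasi}
\|r_k(s)\|=h_{k+1,k}|e_k^Tu(s)|\le\int_0^s\|\tilde y'(\sigma)+A\tilde y(\sigma)\|\,d\sigma .
\end{equation}

Let $x(s)$ be the approximation produced by the cycle of length $m$ with starting
vector $x(0)=(-A)^\gamma w$. With $\omega(s)=s^{\gamma-1}/(\gamma-1)!$ and
$\bar s=\min\{s,\Delta\}$, set
$$
\tilde y(s)=\sum_{j=0}^{\gamma-1}\frac{(-sA)^jw}{j!}
+\int_0^{\bar s}\omega(s-\sigma)x(\sigma)\,d\sigma
\ \in\ \Kk_{\gamma+m}(A,w)=\Kk_{k-1}(A,w).
$$
The operator $d/ds+A$ takes the sum to $-\omega(s)x(0)$. Integrating by parts in
the other term and using $\omega(0)=0$, we obtain
$$
\tilde y'(s)+A\tilde y(s)=-\omega(s-\bar s)\,x(\bar s)
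+\int_0^{\bar s}\omega(s-\sigma)\bigl(x'(\sigma)+Ax(\sigma)\bigr)\,d\sigma .
$$
By~\eqref{base}, the integral of the norm of this expression over $[0,\delta]$ is
at most
$$
\frac{(\delta-\Delta)^\gamma}{\gamma!}\|x(\Delta)\|
+\zeta\frac{\delta^\gamma}{\gamma!}\|A^\gamma w\|.
$$
Condition~\eqref{base} also gives
$\|x(\Delta)\|\le\|A^\gamma\exp(-\Delta A)w\|+\zeta\|A^\gamma w\|$.
Now apply~\eqref{quasi}.
\end{proof}

\subsection{Restarting algorithm}
For an integer $n\ge0$, let $b(n)$ be the number of ones in its binary expansion.
Our procedure is given in Figure~\ref{f:alg}. Apart from the factor $1/t$, its
tolerances are
$$
q,\ q,\ q^2,\ q,\ q^2,\ q^2,\ q^3,\ q,\ q^2,\ \dots
$$
With a constant tolerance it would be the RT restarting of~\cite{ART}, with the
residual monitored on the whole interval instead of at sample points.

\begin{figure}[t]
\centering{\texttt{\begin{minipage}{0.85\linewidth}
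\% Input: $A$, $v$ with $\|v\|=1$, $t>0$, restart length $k$, $0<q\le1/2$\\
$w_0:=v$, $t_0:=0$, $n:=0$\\
while $t_n<t$\\\hspace*{2em}
  $n:=n+1$\\\hspace*{2em}
  run a cycle of length $k$ starting with $w_{n-1}$\\\hspace*{2em}
  find the largest $\delta_n\le t-t_{n-1}$ such that\\\hspace*{4em}
  $\|r_k(s)\|\le q^{b(n)}/t$ for all $s\in[0,\delta_n]$\\\hspace*{2em}
  $w_n:=y_k(\delta_n)$, $t_n:=t_{n-1}+\delta_n$\\
end\\
return $w_n$
\end{minipage}}}
\caption{RT restarting with a variable tolerance.}
\label{f:alg}
\end{figure}

The reason for this choice is as follows. A cycle leaves an error which need not
be smooth and which limits the next time step. The flow $\exp(-sA)$ smooths this
error, but with a constant tolerance a new one of the same size may be added at
once. The tighter tolerances give the large errors time to become smooth, and after
that a long step is possible.

To count the steps we need a fact about binary digits. Let $\nu(n)$ be the largest
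integer such that $2^{\nu(n)}$ divides $n\ge1$. For $n=\sum_in_i2^i$ with
$n_i\in\{0,1\}$, put $[n]_\rho=\sum_in_i\rho^i$.

\begin{lemma}
\label{l:dig}
Let $\rho\ge2$. For $n\ge1$ we have
\begin{equation}
\label{dig1}
b(n-1)=b(n)+\nu(n)-1,\qquad
(\rho-1)([n]_\rho-[n-1]_\rho)=1+(\rho-2)\rho^{\nu(n)},
\end{equation}
and for $0\le j\le i$ we have
\begin{equation}
\label{dig2}
1+(\rho-1)([i]_\rho-[j]_\rho)\ge\rho^{\,b(i)-b(j)}.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting one from $n$ replaces the digit one in position $\nu(n)$ by ones in all
the lower positions. This gives~\eqref{dig1}. In the binary addition of $j$ and
$i-j$, each carry replaces two ones in some position $l$ by a single one in
position $l+1$, and $2\rho^l\le\rho^{l+1}$. Hence $b(i)\le b(j)+b(i-j)$ and
$[i]_\rho\ge[j]_\rho+[i-j]_\rho$. Finally,
$(\rho-1)[i-j]_\rho\ge\rho^{b(i-j)}-1$, because $[i-j]_\rho$ is a sum of $b(i-j)$
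distinct nonnegative powers of $\rho$.
\end{proof}

\begin{theorem}
\label{t:tol}
Let~\eqref{ass} hold, let $0<q\le1/2$, and, with $\rho_*$ and $\beta_*$
from~\eqref{beta*}, put
$$
\lambda=\ln\frac1q,\qquad
\gamma=\left\lceil\frac{\lambda+\frac16\ln(4T)}{\ln\rho_*}\right\rceil,\qquad
\beta=\frac{\gamma\ln2}{\lambda}.
$$
Assume that $\beta<1$ and $k\ge\gamma+3$. Let $\Delta>0$ be such that~\eqref{base}
holds with
$$
m=k-\gamma-1,\qquad
\zeta=\frac1{8T}\left(\frac{\cos\theta}{4(1+e\Delta/\gamma)}\right)^{\gamma}.
$$
Then the algorithm in Figure~\ref{f:alg} stops after
$$
N\le\max\bigl\{1,\ 2(T/\Delta)^\beta\bigr\}
$$
cycles, and $\|w_N-\exp(-tA)v\|\le q$. The exponent satisfies
\begin{equation}
\label{beta}
\beta\le\beta_*\Bigl(1+\frac{7+\ln T}{6\lambda}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
The error bound follows from~\eqref{err}, since $b(n)\ge1$. Inequality~\eqref{beta}
follows from the definition of $\gamma$ and $\frac16\ln4+\ln\rho_*<\frac76$.
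Note also that $\gamma\ge2$.

Put $\rho=q^{-1/\gamma}=2^{1/\beta}$, so that $2<\rho<\rho_*\le1+\sqrt2$. The
function $\rho(\rho-2)/\rho^6$ increases on $[2,5/2]$, and
$\rho_*(\rho_*-2)=\cos\theta$. Therefore
\begin{equation}
\label{rho}
\left(\frac{\rho(\rho-2)}{\cos\theta}\right)^\gamma
\le\left(\frac{\rho}{\rho_*}\right)^{6\gamma}
=e^{6(\lambda-\gamma\ln\rho_*)}\le\frac1{4T},
\qquad \rho(\rho-1)<4 .
\end{equation}

We show by induction that every cycle other than the last one satisfies
\begin{equation}
\label{steps}
\delta_n\ge\bar\delta_n:=\Delta\bigl(1+(\rho-2)\rho^{\nu(n)}\bigr).
\end{equation}
Suppose that cycle $n$ is carried out and that~\eqref{steps} holds for the earlier
cycles. For $0\le j<n$, let $s_j=t_{n-1}-t_j$. Lemma~\ref{l:dig} gives
$\Delta+s_j\ge\Delta\rho^{\,b(n-1)-b(j)}$. By~\eqref{loc}, we have
$\|d_j\|\le q^{b(j)}\delta_j/T$ for $j\ge1$, and $\|d_0\|=1=q^{b(0)}$. Thus
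$\sum_{j<n}q^{-b(j)}\|d_j\|\le2$. Since $\rho^{-\gamma}=q$, we obtain,
using~\eqref{dig1},
\begin{equation}
\label{Sigma}
\Sigma:=\sum_{j=0}^{n-1}\frac{\|d_j\|}{(\Delta+s_j)^\gamma}
\le\frac{2q^{b(n-1)}}{\Delta^\gamma}
=2q^{b(n)}\left(\frac{\rho}{\Delta\rho^{\nu(n)}}\right)^\gamma .
\end{equation}

On $S$ we have $|z^\gamma e^{-sz}|\le(\gamma/(es\cos\theta))^\gamma$. Moreover,
$\gamma!\ge\sqrt{2\pi}(\gamma/e)^\gamma$ and $\sqrt{2\pi}>1+\sqrt2$. Hence
\eqref{CP} and $\|A\|\le1$ imply, for $s\ge0$,
$$
\frac{\|A^\gamma\exp(-sA)\|}{\gamma!}
\le\min\Bigl\{\frac1{s\cos\theta},\frac e\gamma\Bigr\}^\gamma
\le\left(\frac{1+e\Delta/\gamma}{(\Delta+s)\cos\theta}\right)^\gamma .
$$
Applying these bounds to each term of the representation~\eqref{loc} of $w_{n-1}$,
we get
$$
\frac{\|A^\gamma\exp(-\Delta A)w_{n-1}\|}{\gamma!}\le\frac{\Sigma}{\cos^\gamma\theta},
\qquad
\frac{\|A^\gamma w_{n-1}\|}{\gamma!}\le
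\left(\frac{1+e\Delta/\gamma}{\cos\theta}\right)^\gamma\Sigma .
$$
Now use Lemma~\ref{l:smooth} with $\delta=\bar\delta_n$. Here
$\bar\delta_n-\Delta=(\rho-2)\Delta\rho^{\nu(n)}$ and
$\bar\delta_n\le(\rho-1)\Delta\rho^{\nu(n)}$. By~\eqref{Sigma}, \eqref{rho} and the
choice of $\zeta$, for $0\le s\le\bar\delta_n$,
$$
\|r^{(n)}(s)\|\le
2q^{b(n)}\left[\left(\frac{\rho(\rho-2)}{\cos\theta}\right)^\gamma
+2\zeta\left(\frac{\rho(\rho-1)(1+e\Delta/\gamma)}{\cos\theta}\right)^\gamma\right]
\le\frac{q^{b(n)}}{T}.
$$
Thus either cycle $n$ is the last one or $\delta_n\ge\bar\delta_n$. This
proves~\eqref{steps}, and in particular the algorithm stops.

If $N\ge2$, then~\eqref{steps} and~\eqref{dig1} give
$$
T>t_{N-1}\ge\Delta(\rho-1)[N-1]_\rho\ge\Delta\rho^{\lfloor\log_2(N-1)\rfloor}
\ge\Delta(N/2)^{1/\beta}.
$$
This is the required bound on $N$.
\end{proof}

Condition~\eqref{base} refers to the actual behavior of the Arnoldi method for the
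given matrix. Any benefit that a cycle draws from outlying or clustered
eigenvalues, uniformly in the starting vector, is therefore retained. The worst
case is covered by Proposition~\ref{p:up}.

\begin{corollary}
\label{c:tol}
There is a constant $C_0=C_0(\theta)$ with the following property. Let~\eqref{ass}
hold, $\lambda=\ln(1/q)\ge C_0\ln T$ and $k\ge C_0\lambda$. Then
$\beta\le\beta_*+2\lambda^{-1}\ln T<1$, and the algorithm in Figure~\ref{f:alg}
reaches an error at most $q$ in $N\le2T^\beta$ cycles. More precisely,
\begin{equation}
\label{Nk}
N\le1+C\left[\frac T\lambda
\Bigl(\frac\lambda k\ln\frac k\lambda\Bigr)^{1/\alpha_*}\right]^\beta .
\end{equation}
\end{corollary}

\begin{proof}
The bound on $\beta$ follows from~\eqref{beta} and $T\ge2$. For large $C_0$ we have
$1\le\lambda\le\gamma\le2\lambda$ and $m-1\ge k/2$. Put
$$
x=C_1\frac\lambda k\ln\frac k\lambda,\qquad \Delta=\lambda x^{-1/\alpha_*},
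$$
where $C_1\ge1$. If $C_0$ is large in terms of $C_1$, then $\lambda/k\le x\le1$, so
that $1\le\Delta\le\lambda(k/\lambda)^2$. Hence
$$
\ln\frac{4\Delta}x+C\Delta x^{1/\alpha_*}+\ln\frac1\zeta
\le C_2\lambda\ln\frac k\lambda,
$$
with $C_2\ge1$ independent of $C_0$ and $C_1$. For $C_1=2C_2$ the right-hand side
is at most $(m-1)x$. Proposition~\ref{p:up} then yields~\eqref{base}, and
Theorem~\ref{t:tol} applies.
\end{proof}

\begin{remark}
For Hermitian $A$, the standard estimates~\cite{DK89,HL97} give about
$T\lambda/k^2$ cycles with a constant tolerance. Up to the factor
$\ln^2(k/\lambda)$, bound~\eqref{Nk} raises this quantity to the power~$\beta$.
To reach an error $\eps$ one can take $q=\min\{\eps,T^{-p}\}$ with $p\ge C_0$. Then
$2T^{\beta_*+2/p}$ cycles of length $O(p\ln(T/\eps))$ suffice.
\end{remark}

\section{Restarting procedure for a fixed restart length}
\label{s:fix}
\subsection{The exponent and the complexity bound}
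From now on $k\ge2$ is fixed, and the constants $c$ and $C$ may depend on $k$ and
$\theta$. Let
$$
R(x)=\sum_{j=0}^{k-1}\frac{(-x)^j}{j!},\qquad
F_a(U,\psi)=\int_0^U\ln|R(ue^{i\psi})|\,\frac{du}{u^{1+a}} .
$$
Define $\alpha_k=\alpha_k(\theta)$ as the smallest $a\in[\frac12,1)$ such that
\begin{equation}
\label{Fa}
F_a(U,\psi)\le0\qquad\text{for all }U>0,\ |\psi|\le\theta .
\end{equation}

\begin{lemma}
\label{l:exp}
The number $\alpha_k<1$ is well defined, $\alpha_2=\alpha_*$ and
$\alpha_3=\max\{\frac23,\alpha_*\}$. For $\alpha_k<\alpha<1$, $U>0$ and
$|\psi|\le\theta$ we have
\begin{equation}
\label{margin}
F_\alpha(U,\psi)\le-c(\alpha-\alpha_k)\min\{U,1\}^{1-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
There is a $u_1\in(0,1]$ such that $\ln|R(ue^{i\psi})|\le-\frac12u\cos\theta$ for
$u\le u_1$ and $|\psi|\le\theta$. For all $u$ this logarithm is at most
$k\ln(1+u)$. Hence $F_a<0$ for $U\le u_1$, and $F_a\le C-c/(1-a)$ for $U\ge u_1$.
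Thus~\eqref{Fa} holds for $a$ close to one. A smallest such $a$ exists because
$F_a(U,\psi)$ is continuous in~$a$.

With $a=\alpha_k$, integration by parts gives
$$
F_\alpha(U,\psi)=U^{a-\alpha}F_a(U,\psi)
+(\alpha-a)\int_0^UF_a(u,\psi)\,u^{a-\alpha-1}\,du .
$$
Here $F_a\le0$ everywhere, and $F_a(u,\psi)\le-cu^{1-a}$ for $u\le u_1$. This
proves~\eqref{margin}.

For $k=2$ and $k=3$ the function $(|R(ue^{i\psi})|^2-1)/u$ equals, respectively,
$$
u-2\cos\psi\qquad\text{and}\qquad
\tfrac14u^3-u^2\cos\psi+2u\cos^2\psi-2\cos\psi .
$$
Both expressions increase in $u$. The integrand of $F_a$ therefore changes sign
once, from minus to plus, and~\eqref{Fa} reduces to $F_a(\infty,\psi)\le0$. We use
the classical integral
$$
\int_0^\infty\ln|1-ue^{i\varphi}|\,\frac{du}{u^{1+a}}
=\frac{\pi\cos(a(\pi-|\varphi|))}{a\sin\pi a},\qquad |\varphi|\le\pi,\ 0<a<1 .
$$
For $k=2$ the condition becomes $a(\pi-\theta)\ge\pi/2$. For $k=3$ the zeros of $R$
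are $\sqrt2e^{\pm i\pi/4}$, so that $F_a(\infty,\psi)$ is a positive multiple of
$$
\cos\bigl(a(\pi-\max\{|\psi|,\pi/4\})\bigr)\,
\cos\bigl(a\min\{|\psi|,\pi/4\}\bigr).
$$
The condition becomes $a(\pi-\max\{\theta,\pi/4\})\ge\pi/2$.
\end{proof}

The restart times will now be prescribed. We keep the stopping test of the RT
method: if
\begin{equation}
\label{stop}
\|r^{(n)}(s)\|\le\frac{\eps}{2t}\qquad\text{for all }s\in[0,t-t_{n-1}],
\end{equation}
then cycle $n$ is continued to the final time $t$ and the computation ends.

\begin{theorem}
\label{t:fix}
Let $k\ge2$, $0\le\theta<\pi/2$, $T\ge2$ and $0<\eps\le1/2$. There is a partition
of $[0,T]$, depending only on these four numbers, into at most
\begin{equation}
\label{Nfix}
C\Bigl(\ln\frac T\eps\Bigr)^{C}
\Bigl(T^{\alpha_k}\eps^{-(1-\alpha_k)/(k-1)}+\eps^{-1/(k-1)}\Bigr)
\end{equation}
intervals, with the following property. For all $A$ and $v$ satisfying~\eqref{ass},
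time restarting with cycles of length $k$ on this partition, combined with the
test~\eqref{stop}, has a total residual integral at most $\eps$. In particular,
its error is at most $\eps$.
\end{theorem}

For a fixed $\eps\le1/4$, Proposition~\ref{p:low} shows that~\eqref{Nfix} is optimal
up to the logarithmic factor if $k=2$, and also if $k=3$ and $\theta\ge\pi/4$.

The proof is an induction based on two facts. As long as the Ritz values are small,
the cycles act almost as Taylor steps, and a suitable sequence of such steps smooths
the solution (Lemma~\ref{l:sweep}). Conversely, a smooth starting vector has small
Ritz values unless the test~\eqref{stop} is satisfied (Lemma~\ref{l:ritz}).

\subsection{Choice of the restart times}
Let $\ell_0$ be a sufficiently large integer depending on $k$ and $\theta$. The
constants in the estimates below do not depend on $\ell_0$, which enters only the
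final constant in~\eqref{Nfix}. Put
$$
\ell=\ell_0+\lceil\ln(T/\eps)\rceil,\qquad
\alpha=\alpha_k+\frac1\ell\le\frac{1+\alpha_k}2,\qquad
K=\bigl\lceil\ell^{17}\eps^{-1/(k-1)}\bigr\rceil .
$$
Choose $\tau_0\in(\frac12,1]$ such that $T/\tau_0$ is a power of two, and split
$[0,T]$ into the \emph{stages}
$$
[0,\tau_0],\ [\tau_0,2\tau_0],\ [2\tau_0,4\tau_0],\ \dots,\ [T/2,T].
$$
There are at most $2\ell$ of them. For a stage of length $\tau$, let $J$ be the
smallest power of two such that
\begin{equation}
\label{J}
J\ge K\ell^{2\alpha/(1-\alpha)}(1+4\tau/K)^\alpha .
\end{equation}
The stage is covered by the $J$ steps
$$
D_j=D(1+j/K)^{-1/\alpha},\qquad j=0,\dots,J-1,
$$
where $D$ is determined by $\sum_jD_j=\tau$. The first $K$ terms are at least $D/4$,
and comparison with an integral bounds the sum by $DK/(1-\alpha)$. Hence
\begin{equation}
\label{D}
(1-\alpha)\tau/K\le D\le4\tau/K .
\end{equation}
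The steps are taken in bit-reversed order: cycle number $i=0,\dots,J-1$ of the
stage uses $D_j$, where $j$ is obtained by reversing the $\log_2J$ binary digits
of~$i$. Orderings of this kind are familiar from the Chebyshev
iteration~\cite{LF71}. With the stage we also associate the number
$$
\mu=\ell^7/\tau .
$$

Recall that a cycle without breakdown gives $y_k(\delta)=p(A)w$, where $p$ is the
polynomial of degree at most $k-1$ which interpolates $e^{-\delta z}$, in the
Hermite sense, at the Ritz values, i.e., at the eigenvalues of
$H_k$~\cite{Saad92}.

\begin{lemma}
\label{l:sweep}
Consider a stage of length $\tau$. For each $j$, let $p_j$ be the polynomial of
degree at most $k-1$ which interpolates $e^{-D_jz}$ at any $k$ nodes of modulus at
most $2\mu$. Then, for $z\in S$,
\begin{equation}
\label{full}
\prod_{j=0}^{J-1}|p_j(z)|\le\exp\Bigl(C\ell-\frac c\ell\min\{\tau|z|,K\}\Bigr),
\end{equation}
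and the product over any initial part of the stage, in bit-reversed order, is at
most $\exp(C\ell^2)$.
\end{lemma}

\begin{proof}
We first compare $p_j$ with the Taylor polynomial. In the variable $x=D_jz$ the
nodes have modulus at most $\eta_j=2\mu D_j$. By~\eqref{D},
$$
\eta_j\le8\ell^{-10},\qquad
\sum_j\eta_j^2\le8\ell^{-10}\cdot2\mu\tau=16\ell^{-3}.
$$
The difference $p_j(z)-R(x)$ interpolates $e^{-x}-R(x)$. For $i<k$, the $i$th
derivative of this function is at most $e\eta_j^{k-i}$ in modulus on the disk
$|x|\le\eta_j$. The Newton form of the interpolant therefore gives, for all $x$,
$$
|p_j(z)-R(x)|\le e\sum_{i=0}^{k-1}\eta_j^{k-i}(|x|+\eta_j)^i
\le C\bigl(\eta_j^2+\eta_j|x|^{k-1}\bigr).
$$
The function $R_*(x)=\max\{|R(x)|,\ell^{-2}\}$ is at least
$c\ell^{-2}(1+|x|)^{k-1}$. Hence, for large $\ell_0$,
\begin{equation}
\label{Psi}
\ln|p_j(z)|\le\Psi(D_jz)+C\ell^2\eta_j^2,\qquad
\Psi(x)=\ln R_*(x)+\ell^{-2}\min\{|x|,1\},
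\end{equation}
and the terms $C\ell^2\eta_j^2$ add up to at most one.

Next we estimate the mean of the terms $\Psi(D_jz)$. By continuity we may assume
that $z=|z|e^{i\psi}\ne0$. Put
$$
G(s)=\Psi\bigl(Dz(1+s/K)^{-1/\alpha}\bigr),\qquad
U=D|z|,\qquad U_0=U(1+J/K)^{-1/\alpha},
$$
and $Y=\min\{U,1\}^{1-\alpha}$. A change of variable gives
\begin{equation}
\label{intG}
\int_0^JG(s)\,ds=K\alpha U^\alpha\int_{U_0}^U\Psi(ue^{i\psi})\,\frac{du}{u^{1+\alpha}} .
\end{equation}
We claim that the last integral exceeds $F_\alpha(U,\psi)$ by at most
$C\ell^{-2}Y$. There are three contributions.
\begin{enumerate}
\item The interval $[0,U_0]$ is omitted. By~\eqref{J} and~\eqref{D},
$U_0\le\ell^{-2/(1-\alpha)}U/(1+D)$, and $U/(1+D)\le\min\{U,1\}$. Since
$\ln|R(x)|=O(|x|)$ near zero, this contributes at most
$CU_0^{1-\alpha}\le C\ell^{-2}Y$.
\item The term $\ell^{-2}\min\{u,1\}$ contributes at most $C\ell^{-2}Y$, by direct
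integration.
\item The modulus $|R|$ is replaced by $R_*$. As $R+R'$ is a nonzero multiple of
$x^{k-1}$ and $R(0)=1$, the zeros $x_i$ of $R$ are simple and nonzero. Thus
$|R(x)|\ge c\min_i|x-x_i|$, and
$$
\ln\frac{R_*(ue^{i\psi})}{|R(ue^{i\psi})|}
\le\sum_i\ln^+\frac{C\ell^{-2}}{\bigl|u-|x_i|\bigr|}.
$$
This sum has integral $O(\ell^{-2})$ and vanishes for $u\le c$. Its contribution is
zero if $U\le c$, and at most $C\ell^{-2}Y$ otherwise.
\end{enumerate}
By~\eqref{margin}, $F_\alpha(U,\psi)\le-cY/\ell$, which dominates these terms for
large $\ell_0$. Since $U^\alpha Y\ge\min\{U,1\}$, relations~\eqref{intG}
and~\eqref{D} yield
\begin{equation}
\label{mean}
\int_0^JG(s)\,ds\le-\frac c\ell\min\{\tau|z|,K\}.
\end{equation}

Finally we pass from the integral to sums, as in Koksma's inequality. Along a ray,
$|R|^2$ is a polynomial of degree $2k-2$, so that $\ln R_*$ has at most $2k-2$
intervals of monotonicity. For $|x|\le D\le T$ its values lie between $-2\ln\ell$
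and $k\ln(1+T)$. Hence the total variation of $G$ on $[0,J]$ is at most $C\ell$.
Consider a run of $2^r$ consecutive cycle numbers $i$ starting at a multiple of
$2^r$. The reversed indices $j$ then lie one in each of the $2^r$ equal subintervals
of $[0,J)$. The sum of $G(j)$ over the run is therefore at most
$$
\frac{2^r}{J}\int_0^JG(s)\,ds+C\ell .
$$
For $2^r=J$ this, together with~\eqref{Psi} and~\eqref{mean}, gives~\eqref{full}.
An initial part of the stage is a union of at most $\log_2J\le C\ell$ such runs,
and the integral is nonpositive. This gives the second assertion.
\end{proof}

\subsection{Ritz values of a smooth starting vector}
Let $\chi$ be the characteristic polynomial of $H_k$. The vector
$\chi(A)w=\|w\|h_{2,1}\cdots h_{k+1,k}\,v_{k+1}$ is the component of $A^kw$
orthogonal to $\Kk_k(A,w)$. Since the Ritz values lie in the closed right half
plane, \cite[Proposition~2]{JAK} gives
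$|e_k^T\exp(-sH_k)e_1|\le h_{2,1}\cdots h_{k,k-1}\,s^{k-1}/(k-1)!$ for $s\ge0$.
Consequently,
\begin{equation}
\label{jak}
\|r_k(s)\|\le s^{k-1}\|\chi(A)w\|\le s^{k-1}\|A^kw\|.
\end{equation}

\begin{lemma}
\label{l:ritz}
Let $\sigma>0$, let $M\ge1$ be an integer with $\mu=M\sigma\le1$, and put
$B=A(A+\sigma I)^{-1}$. Suppose that $\|w\|\le1$ and $\|B^Mw\|\le\xi$. Then
$\|A^kw\|\le\mu^k+k\xi$. Moreover, if the cycle starting with $w$ has no breakdown
and has a Ritz value of modulus greater than $2\mu$, then
$\|\chi(A)w\|\le2^k\xi$.
\end{lemma}

\begin{proof}
As $\|(A+\sigma I)u\|\ge\|Au\|$ for all $u$, we have $\|B\|\le1$. From
$A(I-B)=\sigma B$ it follows that $A=\sigma(B+\dots+B^M)+AB^M$. Hence
\begin{equation}
\label{split}
\|Au\|\le\mu\|u\|+\|B^Mu\|\qquad\text{for all }u.
\end{equation}
With $u=A^jw$ this gives $\|A^{j+1}w\|\le\mu\|A^jw\|+\xi$, and the first assertion
follows.

Let $\chi(z)=(z-\vartheta)\tilde\chi(z)$ with $|\vartheta|>2\mu$, and put
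$u=\tilde\chi(A)w\in\Kk_k(A,w)$. Then $\|B^Mu\|\le\|\tilde\chi(A)\|\xi\le2^{k-1}\xi$.
The two terms in $Au=\vartheta u+\chi(A)w$ are orthogonal, so that
$\mu\|u\|\le\frac12\|Au\|$ and $\|\chi(A)w\|\le\|Au\|$. Now~\eqref{split} gives
$\|Au\|\le2^k\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fix}]
We show by induction that every cycle in which the test~\eqref{stop} fails has the
following two properties, where $w$ is its starting vector and $\mu$ belongs to its
stage:
\begin{equation}
\label{ind}
\text{all its Ritz values have modulus at most }2\mu,\qquad \|A^kw\|\le2\mu^k .
\end{equation}
Such a cycle has no breakdown. If $\mu\ge1$, then~\eqref{ind} follows from
$\|A\|\le1$ and $\|w\|\le1$.

Let $\mu<1$. Then $\tau>1$, so that the current stage is preceded by a complete
stage of length $\tau/2$. We have $w=P(A)v$, where $P$ is the product of the
polynomials of all the earlier cycles. By the induction hypothesis,
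Lemma~\ref{l:sweep} applies to each of the at most $2\ell$ complete stages and to
the initial part of the current one. Hence
$$
|P(z)|\le\exp\Bigl(C\ell^2-\frac c\ell\min\{\tau|z|,K\}\Bigr),\qquad z\in S.
$$
Take $\sigma=\ell^4/\tau$ and $M=\ell^3$, so that $M\sigma=\mu$. If $z\in S$ and
$|z|\le\sigma$, then $|z/(z+\sigma)|^M\le2^{-M/2}$. If $z\in S$ and $|z|\ge\sigma$,
then $|z/(z+\sigma)|\le1$ and $\min\{\tau|z|,K\}\ge\ell^4$. Thus, by~\eqref{CP},
$$
\|B^Mw\|\le(1+\sqrt2)\exp(C\ell^2-c\ell^3)\le\xi:=\exp(-\ell^2).
$$
Since $\mu\ge1/T$ and $T/\eps\le e^\ell$, for large $\ell_0$ we have
$$
k\xi\le\mu^k,\qquad 2^k\xi\,T^{k-1}\le\frac\eps{2T}.
$$
The first inequality and Lemma~\ref{l:ritz} give $\|A^kw\|\le2\mu^k$. If a Ritz
value exceeded $2\mu$ in modulus, then the second inequality, Lemma~\ref{l:ritz}
and~\eqref{jak} would imply~\eqref{stop}. This proves~\eqref{ind}.

By~\eqref{jak}, \eqref{ind} and~\eqref{D}, the cycles of one stage in which the
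test fails have a total residual integral at most
$$
2\tau\mu^kD^{k-1}=2\ell^7(\mu D)^{k-1}
\le2\ell^7(4\ell^{-10})^{k-1}\eps\le8\ell^{-3}\eps .
$$
The sum over all the stages is at most $16\ell^{-2}\eps\le\eps/2$. A final cycle
satisfying~\eqref{stop} adds at most $\eps/2$. The error bound now follows
from~\eqref{err}.

By~\eqref{J}, the partition has at most $C\ell^C(K+K^{1-\alpha}T^\alpha)$ intervals.
Since $K^{1-\alpha}\le K^{1-\alpha_k}$ and $T^\alpha\le eT^{\alpha_k}$, this
gives~\eqref{Nfix}.
\end{proof}

\section{Conclusions and outlook}
\label{s:fin}
For matrices with numerical range in a sector of half-angle less than $\pi/2$, time
restarting need not have a cost linear in the stiffness. With a logarithmic restart
length and a small enough tolerance, it suffices to vary the tolerance of the RT
method with the binary digits of the cycle number. With any fixed restart length
and fixed accuracy, prescribed restart times give a sublinear cost. For restart
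length two this cost matches the worst-case cost of the unrestarted method up to
logarithmic factors. In both procedures the accuracy is certified by the residual.

These are complexity results in exact arithmetic. The constants and the powers of
the logarithm have not been optimized, and we report no numerical experiments. The
tolerances in Figure~\ref{f:alg} go down to about $q^{\log_2N}/t$, which can be far
below the standard machine precision, so a rounding error analysis is needed before
any claim of practical gain. Also, our comparison with the constant tolerance RT
method is a comparison of upper bounds; we prove no lower bound specific to that
method.

Two questions remain open. We do not know whether the exponent $\alpha_*$ can be
reached with cycles of any prescribed length $k$. Nor do we know the best exponent
when the cost may depend only polylogarithmically on $1/\eps$. By
Proposition~\ref{p:low} and Corollary~\ref{c:tol}, it lies between $\alpha_*$ and
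$\beta_*$, that is, between $1/2$ and $0.786\dots$ in the Hermitian case.

\end{document}
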